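# Locality of the Time-Dependent Action in Diffusion Models for Non-Abelian Lattice Gauge Theory: A Sharp Weak-Coupling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for lattice gauge theory represent the score by a network of fixed range and then use it on larger lattices. We ask when the exact score is local, uniformly in the volume and in the gauge field. For the Wilson action with gauge group U($N$) or SU($N$) in $D\ge2$ dimensions, we prove exponential locality at every coupling for diffusion times $\tau<\tau_c=N/(2D\beta)$. This threshold is sharp as $\beta\to\infty$. For each $\epsilon>0$ there is a $\tau_0>0$, independent of $\beta$, such that locality fails whenever $(1+\epsilon)\tau_c\le\tau\le\tau_0$. At these times the diffused infinite-volume measure has no translation-invariant, absolutely summable action. In two dimensions, locality returns after a time independent of $\beta$. The results concern the worst case over gauge fields, not the mean-square training loss.

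## I. Introduction

Monte Carlo simulation of lattice gauge theory becomes expensive near the continuum limit, where local updates decorrelate slowly. Trivializing maps [2], normalizing flows [3] and diffusion models [4,5] try to avoid this cost by transporting a simple distribution to the target. Their usefulness depends on whether a rule learned on a small lattice remains correct on a large one.

Aarts et al. [1] give encouraging evidence for diffusion models. They let each link perform Brownian motion on the gauge group, and they learn the score, the negative gradient of the resulting time-dependent action $\mathcal S_\tau$, with a gauge-equivariant convolutional network [6]. A model trained for two-dimensional U(2) theory on a $16^2$ lattice works on lattices up to $256^2$. They also show that neighboring plaquettes become correlated as soon as the diffusion starts, so that $\mathcal S_\tau$ is not a Wilson action. This raises the question of what range $\mathcal S_\tau$ has. In two dimensions the target has no phase transition at any coupling, and one might expect a sum of loops with rapidly decaying coefficients at all times.

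Locality of scores has been studied for other distributions. Hu et al. [7] relate it to the decay of conditional mutual information. Xi [8] connects size extrapolation to correlations in the posterior, the law of the clean field given the noisy one, and assumes their decay for positive results. Kanwar and Vega [9] find that the exact action of a free scalar field stays strongly localized.

There is also an older literature on whether a transformed Gibbs measure is again Gibbsian. The known obstruction is a phase transition in the posterior [10]. It occurs during the stochastic evolution of Ising spins [11] and real-valued spins [12]. The closest results are those of van Enter and Ruszel [13]. They prove loss of the Gibbs property for diffusing planar rotors, using reflection positivity and a background with two ground states. The review [14] covers short-time results for general spheres and notes that the rotor proof breaks down for spins with more components. Exact transition times are known for mean-field models [15].

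In this paper we determine when locality is first lost, to leading order at weak coupling, for U($N$) and SU($N$) in every dimension $D\ge2$. We know of no earlier result of this kind for diffused gauge fields. We take the strategy of a hidden phase transition from Refs. [10,13] and add two ingredients that give matching constants. The first is an optimal Hessian bound for the Wilson action on the space of noise paths. The second is a non-abelian background whose posterior has exactly two ground states as soon as that bound ceases to give convexity. We also prove that locality is recovered in two dimensions.

Section II fixes the setting and states the results. Sections III, IV and V treat early, intermediate and late times. The longer derivations are in the Appendices.

## II. Lattice gauge theory and locality of the score

### A. Diffusion process and posterior

We work on $(\mathbb Z/L\mathbb Z)^D$ with $D\ge2$ and $L\ge4$. The gauge group $G$ is U($N$) with $N\ge1$ or SU($N$) with $N\ge2$. Its Lie algebra $\mathfrak g$ carries the norm $\|X\|^2=\mathrm{Tr}\,X^\dagger X$, and $d$ is the corresponding geodesic distance. The target is $p_0\propto e^{-S_E}$, where
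$$
S_E=\frac\beta N\,\mathcal A,\qquad \mathcal A(U)=\sum_P\mathrm{Re\,Tr}(1-U_P)=\frac12\sum_P\|1-U_P\|^2 .
$$
The forward process gives
$$
p_\tau(V)=\int\mathcal DU\,p_0(U)\prod_\ell\rho_\tau(V_\ell^{-1}U_\ell)\;\propto\;e^{-\mathcal S_\tau(V)}. \tag{1}
$$
As in Ref. [1], $\rho_\tau$ is the kernel of $e^{\tau\hat\Delta/2}$ for generators with $\mathrm{Tr}\,T^aT^b=\delta^{ab}/2$, and the noise schedule is absorbed into $\tau$. We use three standard properties of this kernel.

- **(H1)** As $\tau\to0$, $\tau\ln\rho_\tau(g)\to-d(1,g)^2$ uniformly on $G$ [16].
- **(H2)** The first derivatives also converge, locally uniformly away from the cut locus of $1$ [17].
- **(H3)** For $\tau\le1$ and $j=1,2$, the $j$-th derivatives of $\ln\rho_\tau$ are bounded by $C\tau^{-j}$ [18].

Let $\nabla^\xi_\ell$ be the derivative along $V_\ell\mapsto e^{t\xi}V_\ell$. The score and its response are
$$
s_\ell=\nabla_\ell\ln p_\tau\in\mathfrak g,\qquad J_{\ell\ell'}=\nabla_{\ell'}s_\ell .
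$$
The normalized integrand of Eq. (1) is the posterior, denoted $\langle\cdot\rangle_V$. Differentiating the kernels and using (H3) gives
$$
\|s_\ell\|\le C/\tau,\qquad \|J_{\ell\ell'}\|\le C/\tau^2\qquad(\tau\le1). \tag{2}
$$
Substituting $U_\ell=V_\ell g_\ell$ instead moves the derivatives onto the action:
$$
\nabla^\eta_{\ell'}\nabla^\xi_\ell\ln p_\tau=-\langle\nabla^\eta_{\ell'}\nabla^\xi_\ell S_E\rangle_V+\mathrm{Cov}_V(\nabla^\xi_\ell S_E,\nabla^\eta_{\ell'}S_E). \tag{3}
$$

Two links are adjacent if they share a plaquette, and $r=r(\ell,\ell')$ is the resulting graph distance. We call the score *exponentially local* at $(\beta,\tau)$ if $\|J_{\ell\ell'}(V)\|\le Ce^{-cr}$ with $c,C>0$ independent of $L$, $V$, $\ell$ and $\ell'$.

### B. The three regimes

Define
$$
\tau_c=\frac N{2D\beta},\qquad \kappa=\frac{\beta\tau}{2N},\qquad\text{so that}\quad \frac\tau{\tau_c}=4D\kappa .
$$

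**Theorem 1 (early times).** For every $\beta>0$, $\tau<\tau_c$, $L$ and $V$,
$$
\|J_{\ell\ell'}(V)\|\le\frac2{\tau_c-\tau}\Big(\frac\tau{\tau_c}\Big)^{\max(r-1,0)} .
$$

**Theorem 2 (intermediate times).** For each $\epsilon>0$ there are $\tau_0,c,C,L_0>0$, depending only on $G$, $D$ and $\epsilon$, such that the following holds whenever $(1+\epsilon)\tau_c\le\tau\le\tau_0$.

(a) Let $L\ge\max(L_0,\ln\beta)$ be divisible by 6. There are a link $\ell$ and two configurations $V,V'$ with
$$
\|s_\ell(V)-s_\ell(V')\|\ge c/\tau ,
$$
although $V$ and $V'$ coincide within distance $cL$ of $\ell$ and differ by at most $C\tau L^{-D}$ on every other link.

(b) Let $\mu$ be any Gibbs state of the Wilson action on $\mathbb Z^D$. Its diffusion to time $\tau$ is not a Gibbs state of any translation-invariant interaction $\Psi$ with $\sum_{X\ni\ell}\|\Psi_X\|_\infty<\infty$.

**Theorem 3 (late times).** Let $D=2$. There are $\tau_1,c,C>0$, depending only on $G$, such that for every $\beta>0$, $\tau\ge\tau_1$, $L$ and $V$,
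$$
\|J_{\ell\ell'}(V)\|\le Ce^{-cr}+Ce^{2\beta}(1-e^{-2\beta})^{L/5}.
$$

The window in Theorem 2 is nonempty for all large $\beta$. Hence the first time at which exponential locality fails is $(1+o(1))\,N/(2D\beta)$ as $\beta\to\infty$. Inside the window, a network of range less than $cL$ has a worst-case error of at least $c/2\tau$. By Eq. (2), this is the order of the error made by returning zero.

Since $r=O(L)$, Theorem 3 gives exponential locality at every fixed $\beta$. As $L\to\infty$ its bound becomes independent of $\beta$.

## III. Locality at early times

### A. Convexity on the space of noise paths

We use the increments of the noise as integration variables. Let $X_\ell:[0,1]\to\mathfrak g$ be constant on each of $n$ equal subintervals, and set
$$
\dot g_\ell=g_\ell X_\ell,\qquad g_\ell(0)=V_\ell,\qquad U_\ell=g_\ell(1).
$$
The fields $X$ form a Euclidean space with $\|X\|_2^2=\sum_\ell\int_0^1\|X_\ell\|^2dt$. Under the weight $e^{-\|X\|_2^2/\tau}$, the law of $V_\ell^{-1}U_\ell$ converges weakly to $\rho_\tau$ as $n\to\infty$, by the central limit theorem on $G$. The right side of Eq. (3) involves only continuous functions of $U$. It therefore suffices to bound it, uniformly in $n$, for the measure proportional to $e^{-W}dX$ with $W=\|X\|_2^2/\tau+S_E$.

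**Lemma 1.** For all $n$, $V$ and $X$, the Hessian $\mathcal A''$ with respect to $X$ has operator norm at most $4D$.

The proof is in Appendix A. At $n=1$ and $X=0$ this is the ordinary Hessian on the group, for which Shen, Zhu and Zhu [19] obtained $8(D-1)$. The constant $4D$ is optimal. For even $L$ it is attained at $U=1$ by the transverse modes of momentum $(\pi,\dots,\pi)$.

### B. Proof of Theorem 1

Put $q=\tau/\tau_c<1$. Then $W''=\frac2\tau(1+\kappa\mathcal A'')$ with $\|\kappa\mathcal A''\|\le q$, so $W$ is uniformly convex. The Helffer–Sjöstrand formula [20] states that
$$
\mathrm{Cov}(f_1,f_2)=\big\langle\nabla f_1,(\mathcal L+W'')^{-1}\nabla f_2\big\rangle_{L^2},\qquad \mathcal L=-\Delta+\nabla W\cdot\nabla\ge0 .
$$
With $\mathcal R=(1+\tau\mathcal L/2)^{-1}$ we have
$$
(\mathcal L+W'')^{-1}=\frac\tau2\sum_{j\ge0}(-\kappa\mathcal R\mathcal A'')^j\,\mathcal R .
$$
The operator $\mathcal R$ is a contraction and preserves the link index of a vector field. The matrix $\mathcal A''$ connects only equal or adjacent links. If the supports of $f_1$ and $f_2$ are at distance at least $r'$, the terms with $j<r'$ vanish, and
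$$
|\mathrm{Cov}(f_1,f_2)|\le\frac\tau2\,\frac{q^{r'}}{1-q}\,\sup\|\nabla f_1\|_2\,\sup\|\nabla f_2\|_2 .
$$

Take $f_1=\nabla^\xi_\ell S_E$ and $f_2=\nabla^\eta_{\ell'}S_E$ with $\|\xi\|=\|\eta\|=1$, and $r'=\max(r-2,0)$. Each is $\beta/N$ times a sum of $2(D-1)$ plaquette terms, and each such term has a $U$-gradient of norm at most 2. The map $X\mapsto U$ is 1-Lipschitz, so both gradients are bounded by $4D\beta/N=2/\tau_c$.

The covariance in Eq. (3) is thus at most $(2/\tau_c)\,q^{r'+1}/(1-q)$. The other term is at most $2/\tau_c$ and vanishes for $r\ge2$. Adding them proves Theorem 1. ∎

The case $n=1$ is the single-step update used for training in Ref. [1], so the bound holds for that noise kernel too.

## IV. Loss of locality

### A. A frustrated ladder

By (H1), at small $\tau$ the posterior is governed by $e^{-2E_\kappa/\tau}$, where
$$
E_\kappa(U)=\kappa\mathcal A(U)+\frac12\sum_\ell d(U_\ell,V_\ell)^2 .
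$$
We look for a background $V$ with exactly two minima. For U(1), flux $\pi$ through the plaquettes containing one fixed direction will do. For SU(2), that background has a whole sphere of minima, and we need non-commuting links to select two.

For U($N$) let $\mathbb K=\mathbb C$ and $k=1$. For SU($N$) let $\mathbb K=\mathbb H$ and $k=3$. Identify the unit sphere $H\subset\mathbb K$ with the subgroup U(1) or SU(2) in the upper left block of $G$. Write $\mathrm{re}\,Q$ for the scalar part, and
$$
Q^\sharp=Q-2\,\mathrm{re}\,Q=-Q^{-1}
$$
for the mirror image of $Q\in H$.

Consider a ladder of $k$ plaquettes, with rungs $M_0,\dots,M_k$ and rail links $R_i,R_i'$ for $1\le i\le k$. Given $m_0,\dots,m_k\in H$, its energy is
$$
e_\kappa=\sum_{i=0}^k\frac{w_i}2\,d(M_i,m_i)^2+\sum_{i=1}^k\left[\frac\kappa2\|R_iM_i-M_{i-1}R_i'\|^2+\frac{d(R_i,1)^2+d(R_i',1)^2}{4(D-1)}\right]. \tag{4}
$$
Here $w_0=w_k=\frac12$ and the other $w_i$ equal 1. At $\kappa=\infty$, terms proportional to $\kappa$ are read as constraints.

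**Lemma 2.** For every $\kappa\in(\frac1{4D},\infty]$ there are purely imaginary $m_0,\dots,m_k\in H$ for which $e_\kappa$ has exactly two minimizers with links in $G$. Both take values in $H$, and they differ on every link. Their rungs satisfy $\pm\,\mathrm{re}\,M_i^\pm>0$.

The proof is in Appendix B.

Fix $\kappa_0\in(\frac1{4D},\infty]$ and the corresponding $m_i$. We prove Theorem 2 for $\kappa$ in a neighborhood $I$ of $\kappa_0$, with constants depending on $\kappa_0$. This suffices because $[\frac{1+\epsilon}{4D},\infty]$ is compact.

### B. Two phases of the posterior

Call the links in direction 1 rails and all other links rungs. Put $i(x)=\mathrm{dist}(x_1,2k\mathbb Z)$. Orient each rail towards increasing $i(x)$. Orient each rung from its even to its odd endpoint, where parity refers to $x_2+\dots+x_D$. The background $V^0$ equals 1 on rails and $m_{i(x)}$ on rungs.

The hyperplanes $x_1\in k\mathbb Z$ cut each strip of $(1,\mu)$-plaquettes into ladders. A rail lies in $2(D-1)$ ladders, an inner rung in one, and an end rung in two. Hence
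$$
E_\kappa=\sum_{\text{ladders}}e_\kappa+\frac\kappa2\sum_{P\perp\hat1}\|1-U_P\|^2 . \tag{5}
$$
Divide the lattice into cells of shape $k\times1\times\dots\times1$. Share each term of Eq. (5) equally among the cells containing it, and call the resulting cell energy $E_\kappa^\square$.

Let $U^\pm$ be obtained by copying one minimizer of Lemma 2 onto every ladder. Their plaquettes perpendicular to direction 1 have the form $MM^{-1}MM^{-1}=1$, so $U^\pm$ minimize every term at $\kappa=\kappa_0$. They are the only minimizers of $E^\square_{\kappa_0}$. Indeed, the ladders in a cell are connected through shared rails, and the two ladder minimizers differ on every link.

Fix a small $\eta>0$. A cell has type $\pm$ if each of its links is at distance less than $\eta$ from $U^\pm$, and is *bad* if it has neither type. For small $\eta$, cells of opposite types cannot share a face.

**Lemma 3.** There is a neighborhood $I$ of $\kappa_0$ such that, under $\langle\cdot\rangle_{V^0}$,
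$$
\zeta:=\mathbb P(\text{all cells are bad})^{k/L^D}\to0\qquad\text{as }\tau\to0,
$$
uniformly for $\kappa\in I$ and $L\in6\mathbb N$ with $L\ge\ln\beta$.

The proof is in Appendix C.

The posterior is invariant under reflections in the hyperplanes bounding the cells, and no plaquette straddles such a hyperplane. Given the links in the two fixed hyperplanes of a reflection, the two halves of the torus are therefore independent mirror copies. This is reflection positivity. The number of cells in each direction is even, so the chessboard estimate [21] applies: any $j$ given cells are all bad with probability at most $\zeta^j$.

By the Peierls argument, two given cells fail to be joined by a path of non-bad cells with probability $O(\zeta)$, uniformly in $L$. To see this, change one coordinate at a time within a planar layer of cells. A failure requires a path of $j\ge1$ bad cells, with diagonal steps allowed, within distance $O(j)$ of an endpoint. The sum over these paths is $O(\zeta)$.

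Fix $\eta'>0$. By Markov's inequality, for small $\tau$ a fraction at least $1-\eta'$ of the cells have a common type, with probability at least $2/3$.

Now translate by $\hat2$ and apply the gauge transformation equal to $-1\in H$ on odd sites and to 1 on even sites. On $H$-valued configurations with equal rungs at equal $x_1$, this sends each rung $M$ to $-M^{-1}=M^\sharp$. It fixes $V^0$, so it preserves the posterior and permutes the cell minimizers. It reverses the sign of $\mathrm{re}\,M$, so it exchanges the two types. We conclude that
$$
\mathbb P(\mathcal E^\pm)\ge\tfrac13,\qquad \mathcal E^\pm=\{\text{a fraction}\ge1-\eta'\text{ of the cells have type }\pm\}. \tag{6}
$$

### C. A cusp in the time-dependent action

Let $V^h$ be obtained from $V^0$ by replacing each $m_i$ by
$$
m_i^h=m_i\cos h+\sin h=e^{-hm_i}m_i\in H .
$$
Put $\Phi(h)=\ln p_\tau(V^h)$ and $\chi_\ell(h)=\ln\rho_\tau((V^h_\ell)^{-1}U_\ell)$. Then
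$$
\Phi(h)-\Phi(0)=\ln\Big\langle\exp\sum_\ell[\chi_\ell(h)-\chi_\ell(0)]\Big\rangle_{V^0}.
$$

The derivative of $-d(m_i^h,M_i^\pm)^2$ at $h=0$ has the sign of $\mathrm{re}\,M_i^\pm$. Moreover, $m_i^{-1}M_i^\pm$ is an element of $H$ other than $-1$, so it lies off the cut locus of 1 in $G$. By (H2), for small $\eta$ and $\tau$ we have $\pm\chi_\ell'(0)\ge c/\tau$ on every rung of a cell of type $\pm$.

By (H3), $|\chi'_\ell|\le C/\tau$ and $|\chi''_\ell|\le C/\tau^2$ everywhere. Choosing $\eta'$ small, we obtain $\pm\sum_\ell\chi'_\ell(0)\ge2aL^D/\tau$ on $\mathcal E^\pm$ for some constant $a>0$. Restrict the expectation to $\mathcal E^{\mathrm{sign}\,h}$ and use Taylor's theorem and Eq. (6). This gives
$$
\Phi(h)-\Phi(0)\ge\frac{a|h|L^D}\tau-\ln3\qquad(|h|\le c\tau). \tag{7}
$$
Thus the action per site develops a cusp at $V^0$.

Take $h_1=2\tau\ln3/(aL^D)$, which is admissible for $L\ge L_0$. Then $\Phi(\pm h_1)-\Phi(0)\ge\ln3$. The mean value theorem gives $h_\pm\in[-h_1,h_1]$ with
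$$
\Phi'(h_+)-\Phi'(h_-)\ge aL^D/\tau .
$$
Now $\Phi'(h)=\sum_\ell\langle\xi_\ell,s_\ell(V^h)\rangle$ with bounded $\xi_\ell\in\mathfrak g$ independent of $h$. Hence some link satisfies
$$
\|s_\ell(V^{h_+})-s_\ell(V^{h_-})\|\ge a'/\tau
$$
for a constant $a'>0$.

Set $V=V^{h_-}$. Let $V'$ equal $V^{h_-}$ within distance $bL$ of $\ell$ and $V^{h_+}$ elsewhere. By Eq. (2),
$$
\|s_\ell(V')-s_\ell(V^{h_+})\|\le C(bL+1)^D\tau^{-2}h_1 .
$$
This is at most $a'/2\tau$ for a small constant $b$ and large $L_0$. Theorem 2(a) follows. Part (b) is deduced from Eq. (7) in Appendix D. ∎

## V. Recovery in two dimensions

We combine a two-copy percolation argument, in the spirit of Ref. [22], with Migdal's integration of plaquettes [23].

Choose $\tau_1$ so that $(\max\rho_\tau/\min\rho_\tau)^2\le5/4$ for $\tau\ge\tau_1$. The first two derivatives of $\ln\rho_\tau$ are uniformly bounded for these times, so we may assume that $r$ is large. Differentiating the kernels in Eq. (1) shows that each entry of $J_{\ell\ell'}$ is a posterior covariance of uniformly bounded functions $a=a(U_\ell)$ and $b=b(U_{\ell'})$.

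Let $\mathbb E$ denote the expectation over two independent Wilson fields $U,U'$. On each link $e$, write
$$
\rho_\tau(V_e^{-1}U_e)\,\rho_\tau(V_e^{-1}U'_e)=(\min\rho_\tau)^2(1+\phi_e),\qquad 0\le\phi_e\le\tfrac14 .
$$
The function $\phi_e$ is symmetric in the two copies. Expanding the product over links, with $\phi_B=\prod_{e\in B}\phi_e$, gives
$$
\mathrm{Cov}_V(a,b)=\frac1{2Z}\sum_B\mathbb E[(a-a')(b-b')\phi_B],\qquad Z=\sum_B\mathbb E\,\phi_B . \tag{8}
$$
The weights $\mathbb E\phi_B/Z$ define a random set $B$ that contains any $j$ given links with probability at most $4^{-j}$.

Let $\varrho\le L/2$ be the sup-norm distance between $\ell$ and $\ell'$, which is comparable to $r$. Call $B$ *good* if the following dual paths exist and cross no link of $B\cup\{\ell,\ell'\}$:

- a simple circuit around $\ell$ in the annulus with radii $\varrho/4$ and $\varrho/2$;
- a simple path from that circuit to distance $L/2-2$ from $\ell$, meeting the circuit only at its start.

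If $B$ is not good, planar duality gives a path in $B\cup\{\ell,\ell'\}$ that crosses the annulus or surrounds its inner square. Such a path has length $j\ge\varrho/5$ and starts within distance $O(j)$ of $\ell$. These sets contribute at most $C\sum_{j\ge\varrho/5}j^2(3/4)^j\le Ce^{-cr}$ to Eq. (8).

For good $B$, let $\Sigma$ be the set of plaquettes visited by the circuit and the path. Then $|\Sigma|\ge L/5+1$. The links that they cross enter the integrand only through the plaquette weights of $\Sigma$. Let $\omega$ be the one-plaquette weight normalized to a probability density on $G$, so that $e^{-2\beta}\le\omega\le e^{2\beta}$.

Integrating a link between two distinct faces convolves their weights. Integrating all crossed links therefore gives an average of values of $\omega^{*|\Sigma|}$. Splitting off the constant part $e^{-2\beta}$ of $\omega$ shows that
$$
\|\omega^{*|\Sigma|}-1\|_\infty\le\delta:=e^{2\beta}(1-e^{-2\beta})^{L/5}.
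$$

If this average is replaced by 1 in both copies, the remaining integral factorizes into the inside and the outside of the circuit. The inside factor contains $a-a'$ and is odd under exchange of the copies, so it vanishes. For $\delta\le\frac12$ it follows that
$$
|\mathbb E[(a-a')(b-b')\phi_B]|\le C\delta\,\mathbb E\phi_B ,
$$
and for $\delta>\frac12$ this bound is trivial. Summing over $B$ proves Theorem 3. ∎

## VI. Conclusions and outlook

At weak coupling, the time-dependent action first loses locality at $\tau\simeq N/(2D\beta)$. This is $1/(2\beta)$ for the two-dimensional U(2) theory of Ref. [1], and $3/(8\beta)$ for SU(3) in four dimensions. At that time the mean plaquette has decreased only by a relative amount $O(1/\beta)$. In two dimensions the diffusion passes from a local action through a non-Gibbsian window and back, although the target has no phase transition.

This bears on the score rescaling used in Ref. [1]. For $D=2$ and a training coupling $\beta_0<N/(4\tau_1)$, Theorems 1 and 3 together cover all times. The exact score at $\beta_0$, multiplied by $\beta/\beta_0$, is then always exponentially local, while the exact score at large $\beta$ is not. Rescaling from sufficiently strong coupling avoids the non-local window.

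The backgrounds in Theorem 2 are highly atypical, so the theorem does not conflict with a small mean-square loss or with the numerical results of Ref. [1]. It rules out error estimates that assume uniform locality throughout the diffusion at weak coupling. We have not computed $\tau_0$, and so we cannot say whether the window is already present at the couplings simulated there. The behavior between $\tau_0$ and $\tau_1$, and late-time recovery for $D\ge3$, remain open.

## Appendix A: Hessian of the Wilson action

Vary $X$ to $X+\varepsilon\xi$. On each link put $Y(t)=g(t)\xi(t)g(t)^{-1}$, so that $\|Y(t)\|=\|\xi(t)\|$. Define
$$
y=\int_0^1Y\,dt,\qquad \tilde Y=Y-y,\qquad F(t)=\int_0^t\tilde Y,\qquad \delta=\int_0^1(1-2t)\tilde Y\,dt=2\int_0^1F\,dt .
$$
The Dyson expansion gives $\partial_\varepsilon U=yU$ and $\partial^2_\varepsilon U=\Theta U$, with
$$
\Theta=2\int_{s<t}Y(s)Y(t)\,ds\,dt=y^2+[\delta,y]+2\int_0^1F\tilde Y\,dt . \tag{A1}
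$$
The same formulas hold for the reversed link $\bar e$, with $Y_{\bar e}(t)=-U_e^{-1}Y_e(1-t)U_e$. In particular,
$$
y_{\bar e}=-U_e^{-1}y_eU_e,\qquad \delta_{\bar e}=U_e^{-1}\delta_eU_e .
$$

Let $a$ assign an element of $\mathfrak g$ to every directed link. For a plaquette with consecutive links $e_j$, $j\in\mathbb Z_4$, write $U_j=U_{e_j}$ and define
$$
Z_j=a_{e_j}-a_{\bar e_{j-1}},\qquad B_P(a)=\sum_j\mathrm{Re\,Tr}(Z_jU_jZ_{j+1}U_{j+1}U_{j+2}U_{j+3}).
$$
By Cauchy–Schwarz, $|B_P(a)|\le\sum_j\|Z_j\|^2$. Different plaquette corners at a site correspond to different pairs of its $2D$ outgoing links. Summing over all such pairs gives $\sum\|a_e-a_{e'}\|^2\le2D\sum\|a_e\|^2$ at each site. Hence
$$
\sum_P|B_P(a)|\le2D\sum_{e\ \text{directed}}\|a_e\|^2 . \tag{A2}
$$

Write $\{A_j\}$ for $\mathrm{Re\,Tr}\,U_P$ with $U_j$ replaced by $A_jU_j$, and $\{A_j,A'_{j'}\}$ for two such insertions. For $a=y+\delta$, put $u_j=y_j+\delta_j$ and $v_j=y_j-\delta_j$. Since $-U_ja_{\bar e_j}=v_jU_j$, we have
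$$
B_P(y+\delta)=\sum_j\big[\{u_jv_j\}+\{u_j,u_{j+1}\}+\{v_j,v_{j+1}\}+\{v_j,u_{j+2}\}\big].
$$
The terms mixing $y$ and $\delta$ cancel between the second and third entries. In the fourth they cancel under $j\mapsto j+2$. Subtracting the same expression at $y=0$ leaves
$$
B_P(y+\delta)-B_P(\delta)=\sum_j\big[\{y_j^2+[\delta_j,y_j]\}+2\{y_j,y_{j+1}\}+\{y_j,y_{j+2}\}\big].
$$
Comparison with Eq. (A1) gives the identity
$$
\partial_\varepsilon^2\,\mathrm{Re\,Tr}\,U_P=B_P(y+\delta)-B_P(\delta)+\sum_j\Big\{2\int_0^1F_j\tilde Y_j\,dt\Big\}.
$$

The two orientations of a link satisfy $\|a_e\|^2+\|a_{\bar e}\|^2=2\|y\|^2+2\|\delta\|^2$. Also $\|\delta\|^2\le\frac13\|\tilde Y\|_2^2$. Since $F(0)=F(1)=0$, we have $\|F\|_2\le\|\tilde Y\|_2/\pi$. Each link lies in $2(D-1)$ plaquettes, so Eq. (A2) yields
$$
|\partial^2_\varepsilon\mathcal A|\le\sum_\ell\Big[4D\|y_\ell\|^2+\Big(\frac{8D}3+\frac{4(D-1)}\pi\Big)\|\tilde Y_\ell\|_2^2\Big].
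$$
Because $\frac83+\frac4\pi<4$ and $\|y\|^2+\|\tilde Y\|_2^2=\|Y\|_2^2$, this is at most $4D\|\xi\|_2^2$. Lemma 1 follows. ∎

## Appendix B: Ground states of the ladder

Use the chain of variables
$$
Q_{3i}=M_i,\qquad Q_{3i-2}=M_{i-1}R_i',\qquad Q_{3i-1}=R_iM_i .
$$
By invariance of $d$, the three terms for plaquette $i$ in Eq. (4) couple consecutive members of this chain. For $\kappa=\infty$ we identify $Q_{3i-2}$ with $Q_{3i-1}$. On $H$, the energy is the block size times the same expression for the round unit sphere in $\mathbb K$.

We first construct a critical point. We then prove its minimality with a positive semidefinite stress matrix, an idea from rigidity theory [24].

### 1. A critical point in a hemisphere

Consider the curve $f=\kappa\sin\theta$ with $0<\theta<\pi$. For $\kappa=\infty$, take instead $\theta=0$ and $f>0$. Put $\alpha=\theta+4(D-1)f$. Since $4D\kappa>1$, the quantity
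$$
\pi-\alpha-4f=\pi-\theta-4Df
$$
changes sign at one point of the curve. We stay near that point, where $0<\alpha<\pi$ and $0<2f<\pi/2$.

Choose a real basis $M_0,\dots,M_k$ of $\mathbb K$ consisting of unit vectors at consecutive spherical distances $\alpha$. For $k=3$, require the two arcs at $M_1$, and the two at $M_2$, to meet at a small angle $\gamma>0$. Such a basis is obtained by turning the two outer arcs in independent directions.

Divide each arc into pieces of lengths $2(D-1)f$, $\theta$ and $2(D-1)f$. This defines a chain $Q^*$. The derivative of each bond energy with respect to its length equals $f$, so the forces balance at the division points.

Let $t_i$ be the sum of the unit tangent vectors at $M_i$ pointing to its neighbors. Let $m_i$ be the time-one point of the geodesic from $M_i$ with velocity $-ft_i/w_i$. The forces then balance at $M_i$ as well. The distance $x_i$ from $M_i$ to $m_i$ is $2f$ at the ends and $2f\cos(\gamma/2)$ otherwise.

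The unit tangent from $M_i$ to a neighbor $M_j$ is $(M_j-M_i\cos\alpha)/\sin\alpha$. Hence
$$
\frac{w_ix_i}{\sin x_i}\,m_i=\sum_jK_{ij}M_j,\qquad K=\frac f{\sin\alpha}\,\Delta_{\rm path}+\mathrm{diag}\Big[w_i\Big(x_i\cot x_i-2f\tan\frac\alpha2\Big)\Big],
$$
where $\Delta_{\rm path}\ge0$ is the graph Laplacian of $\{0,\dots,k\}$.

At $\gamma=0$, and always for $k=1$, every entry of the second term has the sign of $\pi-\alpha-4f$. So does the lowest eigenvalue of $K$. By continuity, for small $\gamma>0$ we can choose a point of the curve at which this eigenvalue is zero.

By the Perron–Frobenius theorem, $\ker K$ is then spanned by a positive vector. Since the $M_i$ form a basis, the $m_i$ span a hyperplane whose unit normal $\nu$ can be chosen with $\langle\nu,M_i\rangle>0$ for all $i$. Multiply all $Q_j^*$ and $m_i$ on the left by $\nu^{-1}$. The $m_i$ now span the imaginary subspace, and
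$$
\sigma_j:=\mathrm{re}\,Q_j^*>0\quad\text{for all }j .
$$

### 2. Global minimality

Let $\mathsf e_a$ be the standard basis of $\mathbb C^N$, equipped with its real inner product. Projecting a minimal geodesic in $G$ onto its columns gives
$$
d(Q,Q')^2\ge\sum_a\arccos^2\langle Q\mathsf e_a,Q'\mathsf e_a\rangle ,
$$
with equality on $H$. The terms proportional to $\kappa$ split exactly into columns. Thus $e_\kappa$ is at least a sum of column energies, with equality on $H$.

A column outside the block has nonnegative energy. This energy vanishes only if $Q_j\mathsf e_a=\mathsf e_a$ for all $j$.

For a column in the block, put $q_j=Q_j\mathsf e_a$. Each term is a convex, decreasing function of one inner product. Indeed, the derivative of $\frac12\arccos^2u$ at $u=\cos x$ is $-x/\sin x$. Replace each term by its tangent at $q^*$. The column energy then exceeds its value at $q^*$ by at least $\mathcal F(q)-\mathcal F(q^*)$, where
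$$
\mathcal F(q)=-\sum_jb_j\langle q_{j-1},q_j\rangle-\sum_j\lambda_j\langle\tilde m_j\mathsf e_a,q_j\rangle .
$$
Here all $b_j>0$. At the position of rung $i$ we have $\lambda_j>0$ and $\tilde m_j=m_i$, and elsewhere $\lambda_j=0$.

Criticality of $Q^*$ means that
$$
\sum_{j'}\Omega_{jj'}Q^*_{j'}=\lambda_j\tilde m_j \tag{B1}
$$
for a real symmetric tridiagonal matrix $\Omega$. Its off-diagonal entries are $-b_j$, and its diagonal entries are Lagrange multipliers. The scalar part of Eq. (B1) is $\Omega\sigma=0$. Using $|q_j|=1$ and setting $z_j=(q_j-q_j^*)/\sigma_j$, we find
$$
\mathcal F(q)-\mathcal F(q^*)=\frac12\sum_{j,j'}\Omega_{jj'}\langle q_j-q_j^*,q_{j'}-q^*_{j'}\rangle=\frac12\sum_jb_j\sigma_{j-1}\sigma_j|z_j-z_{j-1}|^2\ge0 .
$$
Hence $Q^*$ is a global minimizer.

### 3. Exactly two minimizers

For any minimizer, the columns outside the block are standard basis vectors, so each $Q_j$ is block diagonal. Within the block, $z_j$ is independent of $j$. Thus $Q_j=Q_j^*+\sigma_j\Xi$ for a single complex matrix $\Xi$. Unitarity reads
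$$
\Xi^\dagger Q_j^*+Q_j^{*\dagger}\Xi+\sigma_j\Xi^\dagger\Xi=0 . \tag{B2}
$$
Applying $\Omega$ and using Eq. (B1) gives $\Xi^\dagger m_i=m_i\Xi$. By linearity, $\Xi^\dagger m=m\Xi$ for every imaginary $m$.

For $\mathbb K=\mathbb C$, this says that $\Xi$ is real. For $\mathbb K=\mathbb H$, it shows that $\Xi$ commutes with every product of two imaginary units. Then $\Xi$ is scalar, and again real. Equation (B2) reduces to $2\Xi+\Xi^2=0$. The only candidates are therefore $Q^*$ and $(Q^*)^\sharp$. They have equal energy because the mirror fixes every $m_i$.

Their rungs have opposite, nonzero scalar parts. A rail has the form $Q'Q^{-1}$ or $Q^{-1}Q'$, with distinct $Q,Q'$ in the open hemisphere. It equals the corresponding rail of the mirrored chain only if $Q^2=Q'^2$. This is impossible, since squaring is injective on the open hemisphere. Lemma 2 follows. ∎

## Appendix C: Weight of bad cells

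Let $n=L^D/k$ be the number of cells and $u=\min E^\square_{\kappa_0}$. The set of bad cell configurations is compact and contains no minimizer. The minimum of $E^\square_\kappa$ over it is continuous in $\kappa\in(0,\infty]$, with values in $[0,\infty]$. At $\kappa=\infty$ this follows by monotone convergence and compactness.

We can therefore choose $\Gamma>0$, $\vartheta\in(0,1)$ and a neighborhood $I\subset(\frac1{4D},\infty]$ of $\kappa_0$ such that, for $\kappa\in I$,
$$
E^\square_{(1-\vartheta)\kappa}\ge u+2\Gamma\ \text{ on bad cells},\qquad E^\square_\kappa(U^+)\le u+\Gamma .
$$
When $\kappa_0=\infty$, the second inequality uses that $U^+$ is flat.

Let $\mathcal Z$ be the integral of $e^{-S_E}\prod_\ell\rho_\tau((V^0_\ell)^{-1}U_\ell)$, and let $\mathcal Z_{\rm bad}$ be its restriction to the event that all cells are bad. Put $p=\frac12\dim G$. Since $\beta$ may be arbitrarily large at fixed $\tau$, we must track its powers. We use a gauge-fixing count, as in Ref. [25].

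By (H1),
$$
\mathcal Z_{\rm bad}\le e^{-2n(u+2\Gamma-o(1))/\tau}\int\mathcal DU\,e^{-\vartheta S_E}.
$$
In the last integral, keep only the $(1,\mu)$-plaquettes that do not cross one fixed seam in direction 1. Integrating the rungs successively gives
$$
\int\mathcal DU\,e^{-\vartheta S_E}\le(C\beta^{-p})^{(D-1)(L^D-L^{D-1})}.
$$

For the lower bound, fix a rooted spanning tree and write
$$
U_{xy}=g_xW_{xy}U^+_{xy}g_y^{-1},
$$
with $W=1$ on the tree and $g=1$ at the root. This change of variables preserves Haar measure. Restrict to $d(g_x,1)\le\sqrt\tau$ and $d(W_{xy},1)\le\beta^{-1/2}$.

Each link is then within $O(\sqrt\tau)$ of $U^+$, because $\beta^{-1}=O(\tau)$. By gauge invariance, each $\sqrt\kappa\,\|1-U_P\|$ changes by at most $4\sqrt{\kappa/\beta}=O(\sqrt\tau)$. Hence
$$
\mathcal Z\ge e^{-2n(u+\Gamma+o(1))/\tau}\,(c\tau^p)^{L^D-1}(c\beta^{-p})^{(D-1)L^D+1}.
$$
The powers of $\beta$ cancel in the ratio, up to a factor $\beta^{O(L^{D-1})}$. This factor is at most $C^n$ when $L\ge\ln\beta$. For small $\tau$ we obtain $\zeta\le C\tau^{-C}e^{-\Gamma/\tau}$, which proves Lemma 3. ∎

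## Appendix D: Absence of an infinite-volume action

Fix $\beta$ and $\tau$ in the window. Constants may now depend on both. Let $\hat p$ be the density of the diffused measure on the links based in $[0,L)^D$, with $L\in6\mathbb N$. Let $\hat s$ be its score, and put $\hat\Phi(h)=\ln\hat p(V^h)$.

The marginal of $\mu$ on these links is an average over boundary conditions. Its density is therefore within a factor $e^{O(L^{D-1})}$ of the periodic one. Convolution preserves this comparison, so Eq. (7) gives
$$
\liminf_{L\to\infty}L^{-D}\big[\hat\Phi(h)+\hat\Phi(-h)-2\hat\Phi(0)\big]\ge2ah/\tau \tag{D1}
$$
for all small $h>0$.

Suppose that the diffused measure is Gibbsian for $\Psi$, and put
$$
\epsilon_R=\sup_\ell\sum_{X\ni\ell,\ \mathrm{diam}X>R}\|\Psi_X\|_\infty ,
$$
which tends to zero as $R\to\infty$. The conditional density of one link given all others is within a factor $e^{\pm2\epsilon_R}$ of a function of the links within distance $R$. If those links lie in the box, the same holds for the conditional density under $\hat p$, which is an average of the former.

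Consider two configurations that agree within distance $R$ of $\ell$. The difference of their log conditional densities, as a function of $V_\ell$, is bounded by $4\epsilon_R$. This holds almost everywhere, and hence everywhere by smoothness of $\hat p$. The second derivatives of the difference are bounded, because Eq. (2) also holds for $\hat p$. Landau's inequality $\|f'\|_\infty^2\le2\|f\|_\infty\|f''\|_\infty$, applied along one-parameter subgroups, shows that the two values of $\hat s_\ell$ differ by $O(\sqrt{\epsilon_R})$.

Splicing configurations as in Section IV C now gives
$$
\|\hat s_\ell(V^h)-\hat s_\ell(V^{-h})\|\le C(\sqrt{\epsilon_R}+R^Dh)
$$
for all but $O(RL^{D-1})$ links. Summing over links and integrating in $h$ bounds the left side of Eq. (D1) by $Ch(\sqrt{\epsilon_R}+R^Dh)$. Taking $R$ large and then $h$ small gives a contradiction. This proves Theorem 2(b). ∎

## References

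[1] G. Aarts, D. E. Habibi, A. Ipp, D. I. Müller, T. R. Ranner, L. Wang, W. Wang and Q. Zhu, arXiv:2611.03530; see also arXiv:2601.19552.

[2] M. Lüscher, Commun. Math. Phys. **293**, 899 (2010).

[3] M. S. Albergo, G. Kanwar and P. E. Shanahan, Phys. Rev. D **100**, 034515 (2019).

[4] L. Wang, G. Aarts and K. Zhou, JHEP **05** (2024) 060.

[5] J. Komijani, M. K. Marinkovic and L. Turgut, arXiv:2605.06134.

[6] M. Favoni, A. Ipp, D. I. Müller and D. Schuh, Phys. Rev. Lett. **128**, 032003 (2022).

[7] F. Hu, G. Liu, Y. F. Zhang and X. Gao, arXiv:2508.06614.

[8] W. Xi, arXiv:2606.09705.

[9] G. Kanwar and O. Vega, arXiv:2610.35792.

[10] A. C. D. van Enter, R. Fernández and A. D. Sokal, J. Stat. Phys. **72**, 879 (1993).

[11] A. C. D. van Enter, R. Fernández, F. den Hollander and F. Redig, Commun. Math. Phys. **226**, 101 (2002).

[12] C. Külske and F. Redig, arXiv:math-ph/0409061.

[13] A. C. D. van Enter and W. M. Ruszel, arXiv:0711.3621 and arXiv:0808.4092.

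[14] A. C. D. van Enter, C. Külske, A. A. Opoku and W. M. Ruszel, arXiv:0812.1751.

[15] F. den Hollander, F. Redig and W. van Zuijlen, arXiv:1312.3438.

[16] S. R. S. Varadhan, Commun. Pure Appl. Math. **20**, 431 (1967).

[17] P. Malliavin and D. W. Stroock, J. Differential Geom. **44**, 550 (1996).

[18] E. P. Hsu, Proc. Amer. Math. Soc. **127**, 3739 (1999).

[19] H. Shen, R. Zhu and X. Zhu, arXiv:2204.12737.

[20] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[21] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978); M. Biskup, arXiv:math-ph/0610025.

[22] J. van den Berg and C. Maes, Ann. Probab. **22**, 749 (1994).

[23] A. A. Migdal, Sov. Phys. JETP **42**, 413 (1975).

[24] R. Connelly, Invent. Math. **66**, 11 (1982).

[25] S. Chatterjee, J. Funct. Anal. **271**, 2944 (2016).
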